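\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A short proof of the Horsin--Kavian density theorem]
{Approximate control of the normal velocity\\ by potential flows:\\
a short proof of the Horsin--Kavian theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a smooth Jordan curve or surface $\gamma$ in a smooth bounded
domain, and a closed connected part $\Gamma$ of the boundary with nonempty
relative interior. Horsin and Kavian proved that the normal derivatives on
$\gamma$ of the harmonic functions with Neumann data supported in $\Gamma$
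are dense among the elements of $H^{-1/2}(\gamma)$ with zero mean. We obtain
this theorem by inserting three test functions into one variational
identity. The proof uses no Poincar\'e--Steklov operator and no intermediate
approximation theorem. It holds in every dimension $N\geq2$ and allows
$\gamma$ to surround holes of the domain.
\end{abstract}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and main result}\label{sec:intro}

\noindent Let an inviscid incompressible fluid fill a smooth bounded domain
$\Omega\subset\R^N$, $N\geq2$, with exterior normal $\n$. Suppose that the
fluid may cross the boundary only through a set
$\Gamma\subset\partial\Omega$, where we choose its normal velocity $v$. The
corresponding potential $\Psi_v$ is determined by
\begin{equation}\label{eq:Psi}
\Delta\Psi_v=0\quad\text{in }\Omega,\qquad
\frac{\partial\Psi_v}{\partial\n}=v\quad\text{on }\partial\Omega,\qquad
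\int_\Omega\Psi_v\,dx=0 .
\end{equation}
Which normal velocities can the field $\nabla\Psi_v$ have on a given closed
curve or surface $\gamma\subset\Omega$?

This question comes from Lagrangian control. When $v$ depends smoothly on
time, the velocity $\nabla\Psi_v$ and the pressure
$-\partial_t\Psi_v-\frac12|\nabla\Psi_v|^2$ solve the Euler equation, and
the shape of a set of fluid particles evolves according to the normal
velocity of its boundary. O.~Glass \& T.~Horsin \cite{GH2,GH3} used such
flows to steer sets of particles approximately, in dimensions two and three.
\medskip

We now fix the notation. All functions are real valued. We assume that
$\Gamma$ is closed and connected, and that $\gamma\subset\Omega$ is a smooth
Jordan curve or surface, that is, the image of a smooth embedding of
$\mathbb{S}^{N-1}$. By the Jordan--Brouwer theorem, $\R^N\setminus\gamma$
has two components, with common boundary $\gamma$, and $\Gamma$ lies in one
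of them. We call $\Omega_1$ the part of $\Omega$ in that component and
$\Omega_2$ the part of $\Omega$ in the other. When the inside of $\gamma$ is
contained in $\Omega$, it is thus equal to $\Omega_2$. The unit normal to
$\gamma$ directed into $\Omega_2$ is written $\n_{12}$. Brackets stand for
the duality between $H^{-1/2}$ and $H^{1/2}$, on $\gamma$ or on
$\partial\Omega$. The spaces of targets and of controls are
\begin{align*}
H^{-1/2}_m(\gamma)&:=\{h\in H^{-1/2}(\gamma)\;;\;\langle h,1\rangle=0\},\\
H^{-1/2}_m(\Gamma)&:=\{v\in H^{-1/2}(\partial\Omega)\;;\;
\operatorname{supp}v\subset\Gamma,\ \langle v,1\rangle=0\},
\end{align*}
and we set $L^2_m(\Gamma):=H^{-1/2}_m(\Gamma)\cap L^2(\partial\Omega)$.

Our purpose is to give a short proof of the following result of
T.~Horsin \& O.~Kavian \cite[Theorem 1.1]{HK}.

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^N$, $N\geq2$, be a smooth bounded domain. Suppose that
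$\gamma\subset\Omega$ is a smooth Jordan curve or surface, and that
$\Gamma\subset\partial\Omega$ is closed, connected and has nonempty relative
interior. Then the operator
\[
\Lambda_\gamma:H^{-1/2}_m(\Gamma)\longrightarrow H^{-1/2}_m(\gamma),\qquad
\Lambda_\gamma v:=(\nabla\Psi_v\cdot\n_{12})_{|\gamma},
\]
where $\Psi_v\in H^1(\Omega)$ solves \eqref{eq:Psi}, has dense range. In
fact $\Lambda_\gamma(L^2_m(\Gamma))$ is already dense in
$H^{-1/2}_m(\gamma)$.
\end{theorem}

In other words, every normal velocity with zero total flux can be produced
on $\gamma$ up to an arbitrarily small error in $H^{-1/2}(\gamma)$. The
error cannot be removed in general, because $\Lambda_\gamma v$ is always
smooth. The further arguments which lead to the Lagrangian controllability
of the Euler equation are not our subject; see \cite{GH2,GH3}.
\medskip

The proof in \cite{HK} rests on two Poincar\'e--Steklov operators, one for
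each side of $\gamma$. Related density results are proved by duality in
Glass \& Horsin \cite[Theorem 4.1]{GHS} for the Stokes system, and in
A.~R\"uland \& M.~Salo \cite[Section 2]{RS}, B.~Jensen, K.~Knudsen \&
H.~Schl\"uter \cite[Theorem 2.2]{JKS} and K.~Ammari, T.~Hmidi \& H.~Yang
\cite[Section 3]{AHY} for scalar equations. All these works, like the
present one, follow P.~Lax \cite{Lax} and B.~Malgrange \cite{Mal} in
deducing approximation from unique continuation.

Our auxiliary problem is a Neumann problem whose source is the divergence of
a vector field carried by a subdomain. We borrow it from the theory of
localized potentials of B.~Gebauer \cite{Geb}; see also B.~Harrach \&
M.~Ullrich \cite[proof of Theorem 3.6]{HU}. The simplification comes from
taking for this vector field the gradient of an \emph{arbitrary} extension
$F$ of a function which annihilates the range of $\Lambda_\gamma$. If $w$ is
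the solution, then its trace on $\Gamma$ is the only control that has to be
tried, and the test function $w-F$ ends the proof.
\medskip

Section~\ref{sec:proof} contains the proof of Theorem~\ref{th:main}, and
Section~\ref{sec:remarks} compares it with the earlier arguments.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation in $H^{-1/2}$-norm}\label{sec:proof}

\noindent Besides the basic properties of $H^1$ (traces, Green's formula,
Poincar\'e's inequality), we need only Weyl's lemma, in the following form
\cite[\S4.4]{Hor}: \emph{if $U\subset\R^N$ is open, and if $f\in L^2(U)$
satisfies $\int_U f\Delta\theta\,dx=0$ for all $\theta\in C_c^\infty(U)$,
then $f$ is almost everywhere equal to a real analytic function.}

Note that $\Omega_1$ and $\Omega_2$ are connected. Indeed, a thin tubular
neighborhood of $\gamma$ is cut by $\gamma$ into two connected collars, one
in each $\Omega_j$. Every component of $\Omega\setminus\gamma$ meets one of
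the collars, since otherwise it would be a proper open and closed subset of
$\Omega$.

For $v\in H^{-1/2}_m(\Gamma)$ and $\eta\in H^1(\Omega)$ we have
\begin{align}
\int_\Omega\nabla\Psi_v\cdot\nabla\eta\,dx
&=\langle v,\eta_{|\partial\Omega}\rangle,\label{eq:weak}\\
\int_{\Omega_2}\nabla\Psi_v\cdot\nabla\eta\,dx
&=-\langle\Lambda_\gamma v,\eta_{|\gamma}\rangle.\label{eq:green}
\end{align}
The first identity is the weak form of \eqref{eq:Psi}. The second is Green's
formula in $\Omega_2$, whose boundary consists of $\gamma$ and possibly of
components of $\partial\Omega$ disjoint from $\Gamma$, on which $v=0$. With
$\eta=1$, it shows that $\Lambda_\gamma v\in H^{-1/2}_m(\gamma)$.

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
Let $\varphi\in H^{1/2}(\gamma)$ satisfy
$\langle\Lambda_\gamma v,\varphi\rangle=0$ for all $v\in L^2_m(\Gamma)$.
Constants annihilate $H^{-1/2}_m(\gamma)$, so by the Hahn--Banach theorem it
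suffices to show that $\varphi$ is constant.

Take any $F\in H^1(\Omega)$ with $F_{|\gamma}=\varphi$. The Riesz theorem,
in $H^1(\Omega)/\R$ with the Dirichlet scalar product, gives
$w\in H^1(\Omega)$ such that
\begin{equation}\label{eq:w}
\int_\Omega\nabla w\cdot\nabla\eta\,dx
=\int_{\Omega_2}\nabla F\cdot\nabla\eta\,dx
\qquad\text{for all }\eta\in H^1(\Omega).
\end{equation}
We fix the additive constant by $\int_\Gamma w\,d\sigma=0$, and make three
choices of $\eta$.
\medskip

\noindent{\bf Step 1: $w=0$ on $\Gamma$.}
The function $v:=\one_\Gamma\,w_{|\partial\Omega}$ belongs to
$L^2_m(\Gamma)$. Take $\eta=\Psi_v$ in \eqref{eq:w}. By \eqref{eq:weak} and
\eqref{eq:green}, this gives
\[
\int_\Gamma w^2\,d\sigma=-\langle\Lambda_\gamma v,\varphi\rangle=0 .
\]

\noindent{\bf Step 2: $w=0$ in $\Omega_1$.}
Let $B$ be an open ball centered at a relative interior point of $\Gamma$,
so small that $B\cap\partial\Omega\subset\Gamma$ and
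$B\cap\overline{\Omega_2}=\emptyset$. The open set $U:=\Omega_1\cup B$ is
connected. For $\theta\in C_c^\infty(U)$, Green's formula gives
\[
\int_\Omega w\,\Delta\theta\,dx
=\int_\Gamma w\,\frac{\partial\theta}{\partial\n}\,d\sigma
-\int_\Omega\nabla w\cdot\nabla\theta\,dx=0,
\]
by Step 1 and by \eqref{eq:w} with $\eta=\theta_{|\Omega}$. By Weyl's lemma
the function $w$, extended by zero outside $\Omega$, is analytic in $U$. It
vanishes on the nonempty open set $B\setminus\overline\Omega$, hence in all
of $U$.
\medskip

\noindent{\bf Step 3: $\varphi$ is constant.}
By Step 2, both integrals in \eqref{eq:w} are over $\Omega_2$. The choice
$\eta=w-F$ therefore gives
\[
\int_{\Omega_2}|\nabla(w-F)|^2\,dx=0,
\]
so $F-w$ is equal to a constant $c$ in $\Omega_2$. Since $w$ belongs to
$H^1(\Omega)$ and vanishes in $\Omega_1$, its trace on $\gamma$ is zero.
Thus $\varphi=(F-w)_{|\gamma}=c$.
\end{proof}

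\begin{remark}
We used that $\gamma$ is a sphere only to know that it is connected and
separates $\R^N$ into two components. The proof therefore applies unchanged
to any smooth compact connected hypersurface without boundary embedded in
$\Omega$, for instance to a torus when $N=3$. \qed
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Remarks on the earlier arguments}\label{sec:remarks}

\noindent The proof in \cite{HK}, written for the case where the inside of
$\gamma$ lies in $\Omega$, solves one boundary value problem on each side of
$\gamma$. This defines a Neumann-to-Dirichlet operator $\Lambda_1$ and a
Dirichlet-to-Neumann operator $\Lambda_2$. A lemma on products of
nonnegative self-adjoint operators then shows that $I+\Lambda_1\Lambda_2$ is
invertible, so that the jump between the two solutions can be prescribed.
The theorem is obtained first when $\Gamma$ is the whole boundary of a hole,
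and then in general by enlarging and perforating $\Omega$.

Identity \eqref{eq:w} replaces this construction. The function
$w-\one_{\Omega_2}F$ is harmonic on both sides of $\gamma$ and has the jump
$\varphi$ by its very definition: it is a variational form of the classical
double layer potential. No operator has to be inverted on $\gamma$. Since
Step 2 uses only a small piece of $\Gamma$, no distinction of cases is
needed either. That step is the usual proof, by extension by zero, of
uniqueness in the Cauchy problem for the Laplacian.
\medskip

The duality arguments quoted in the introduction approximate solutions or
their Dirichlet traces, and they lead to Theorem~\ref{th:main} in two
stages. One first proves an intermediate density theorem by means of an
adjoint problem and unique continuation. This may be the analogue for the
Laplacian of \cite[Theorem 4.1]{GHS}, namely the density of the traces
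$(\Psi_v)_{|\gamma}$ in $H^{1/2}(\gamma)/\R$. It may also be a Runge theorem
in the norm of $H^1(\Omega_2)$; the $L^2$ norm used in
\cite[Theorem 1]{RS} and \cite[Theorem 2.2]{JKS} does not control the flux
through $\gamma$. One then solves a second boundary value problem, in
$\Omega_2$, to represent the target as a normal derivative, and transfers
the approximation by the continuity of the Dirichlet-to-Neumann map or of
the normal trace.

The proof of Section~\ref{sec:proof} is comparable to the first of these
stages alone, and it has no second stage. It involves one auxiliary
function, of which we need neither the normal derivative nor any boundary
regularity beyond $H^1$. Like the density argument of \cite{HK}, it is
qualitative and gives no bound on the size of the control. For such bounds
in the case of Dirichlet controls, see \cite{RS}.

\end{document}
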